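# Bandit Feedback and Universal Learning for General Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Hanneke and Jaillet proved that, with finitely many actions and unrestricted measurable rewards, contextual bandits are learnable under the same context processes as supervised problems. We determine exactly when this equivalence extends to all reward classes and all processes. The answer depends only on the family of reward distributions. Every regression method has a bandit counterpart, consistent on every instance where the method is, if and only if two conditions hold: distributions with nearby means form a channel of vanishing capacity, and no distribution is a mixture of others. Both hold for Gaussian rewards of known variance, Poisson rewards, and binomial rewards with at least two trials. For Bernoulli rewards the equivalence is false, even with two actions and known deterministic contexts. For such families, we show that a class learnable with full feedback is learnable with bandit feedback exactly when its optimal value can be estimated at sublinear cost. We also show that everything learnable by tuned linear smoothers is learnable with bandit feedback. Finally, the mixture condition decides whether the theorem of Blanchard, Hanneke and Jaillet survives when contexts react to the learner's actions.

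## 1. Introduction

In a contextual bandit problem, a learner repeatedly sees a context, chooses an action, and observes the reward of that action alone. A physician, for instance, learns how a patient responded to the prescribed treatment but not to the alternatives. If all rewards were revealed, it would suffice to regress them on the context and act greedily. Under bandit feedback, information about inferior actions has a cost, and a learner whose average regret vanishes can buy it only on a vanishing fraction of the rounds. This paper asks whether that restriction changes what can be learned.

### 1.1. Universal consistency with full feedback

Stone [19] showed that local averaging is consistent for all regression functions under i.i.d. Euclidean covariates. Hanneke [10] proposed to identify all covariate processes under which such universal consistency is possible, and to look for *optimistically universal* rules, which succeed under all of them. For unrestricted measurable targets and standard bounded losses, these processes form a class $\mathcal C_2$, and such rules exist [2, 5]. Hanneke and Wang [11] took up the same questions for general concept classes.

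### 1.2. Universal consistency with partial feedback

Yang and Zhu [20] obtained consistent bandit rules for continuous rewards and i.i.d. contexts. Blanchard, Hanneke and Jaillet [3] proved that, for finitely many actions and unrestricted time-invariant bounded rewards, one rule is universally consistent under all of $\mathcal C_2$. In that setting, bandit feedback is free. Their rule is built around repeated contexts and does not apply to general function classes. The same authors showed that the result fails for adversarial rewards [4].

General reductions from bandits to regression, such as that of Foster and Rakhlin [9], tune exploration with a known bound on the regression error. In universal learning there is no such bound, since convergence can be arbitrarily slow. Adapting to an unknown rate is the model selection problem. It has a price in general [16], although it is possible in some structured cases [8, 21]. These results concern rates, and do not say when consistency itself transfers.

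### 1.3. Summary of the present work

**All classes and processes.** We classify the families of reward distributions for which bandit feedback is always free (Theorem 2.5). For Gaussian rewards of known variance, for example, *any* full-feedback method can be converted into a bandit rule that is consistent wherever the method is. Hence, for every function class containing the constants, the two problems have the same learnable processes, and an optimistically universal rule exists for both or for neither. The conversion is possible when a reward is the average of two coin flips, and impossible when it is a single flip.

**Individual classes.** For families such as Bernoulli, we reduce the question, class by class, to the estimation of one scalar (Theorem 2.7). This yields a transfer theorem for linear smoothers under arbitrary bounded noise (Theorem 2.8). It also yields a short proof of the finite-action theorem of [3], extended to additive models.

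**Reactive contexts.** If contexts may depend on past actions, the guarantee of [3] under $\mathcal C_2$ persists for Gaussian rewards and fails for Bernoulli rewards (Theorem 2.9).

We treat only finite action sets, and we prove no rates.

### 1.4. Overview of probabilistic and algorithmic techniques

We first run the given regression method on rewards simulated from its own forecasts. This produces a prior over forecast sequences, much as mistake-bounded learners produce experts in [1]. Exponential weights over this prior are accurate on whichever rounds are sampled.

The bandit rules then explore with a probability that tracks their average error so far. The difficulty is to distinguish error from noise. If no reward distribution is a mixture of others, a separation argument gives a statistic that does so from single observations. Otherwise, a pseudorandom mean function can imitate noise exactly.

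### 1.5. Outline of the paper

Section 2 states the results and Section 3 develops the common tools. Sections 4 and 5 prove the two directions of the classification. Section 6 treats individual classes, and Section 7 treats unrestricted mean functions.

## 2. Preliminaries and main results

### 2.1. Formal setup and problem formulation

Contexts lie in a separable metrizable Borel space $\mathcal X$. The action set $\mathcal A$ has $2\le K<\infty$ elements, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1 (Instances).** A *reward family* $\mathcal P$ is a set of distributions on $\mathbb R$ whose set of means is $[0,1]$, with $\sup_{P\in\mathcal P}\int e^{s|y|}P(dy)<\infty$ for some $s>0$. A *$\mathcal P$-instance* consists of a process $\mathbb X=(X_t)_{t\ge1}$ and a kernel $(a,x)\mapsto P_{a,x}\in\mathcal P$. Given $\mathbb X$, the rewards $r_t(a)\sim P_{a,X_t}$ are independent. We write $\mu_t(a)$ for their means.

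Any other compact interval of means is handled by rescaling. Put $\Delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$.

**Definition 2.2 (Learners).** All learners may randomize, and see $X_1,\dots,X_t$ at the start of round $t$.

- A *forecaster* outputs $\hat\mu_t\in[0,1]^{\mathcal A}$ and then sees all of $r_t$. It is *consistent* if $\sum_{t\le T}\|\hat\mu_t-\mu_t\|^2=o(T)$ almost surely.
- A *bandit rule* chooses $\hat a_t$ and sees $r_t(\hat a_t)$. It is *consistent* if $R_T:=\sum_{t\le T}\Delta_t(\hat a_t)=o(T)$ almost surely.
- An *observer* either passes or queries the reward of one action. It is *frugal* if it almost surely makes $o(T)$ queries. It is *frugally consistent* if, in addition, it issues consistent forecasts before querying.

By the strong law for martingales, bandit consistency agrees with the definition in [3]. A class of instances is *learnable with full feedback* (resp. *with bandit feedback*) if one forecaster (resp. bandit rule) is consistent on all its members. A class may contain many processes, so this covers optimistic universality.

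A frugally consistent observer yields a consistent bandit rule: play its queries, and otherwise maximize $\hat\mu_t$, which costs at most $2\|\hat\mu_t-\mu_t\|$.

A reward $r\in[0,1]$ can be rounded to a Bernoulli$(r)$ variable without changing its mean. Bernoulli rewards therefore represent the usual model in which a class constrains the means and allows any bounded noise.

### 2.2. Useful conditions on rewards and processes

**Definition 2.3 (Regularity).** A reward family is *regular* if for every $\epsilon>0$ there is $\delta>0$ with the following property. For every $\theta\in[0,1]$, some distribution $R_\theta$ satisfies $\mathrm{KL}(P\|R_\theta)\le\epsilon$ for all $P\in\mathcal P$ whose mean is within $\delta$ of $\theta$.

By Pinsker's inequality, a regular family has exactly one member $P_\theta$ of each mean $\theta$, and $\theta\mapsto P_\theta$ is continuous in total variation.

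**Definition 2.4 (Rigidity).** A regular family is *rigid* if, for every $\theta$, the only probability measure $\nu$ on $[0,1]$ with $P_\theta=\int P_u\,\nu(du)$ is the point mass at $\theta$.

A process is in $\mathcal C_2$ if, for every sequence of disjoint measurable sets, $X_1,\dots,X_T$ almost surely meet only $o(T)$ of them. All i.i.d. processes are in $\mathcal C_2$ [10].

### 2.3. Main results

**Theorem 2.5 (Classification of reward families).** *For a reward family $\mathcal P$, the following are equivalent.*

1. *$\mathcal P$ is regular and rigid.*
2. *For every $\mathcal X$, every finite $\mathcal A$ and every forecaster, there is an observer that is frugally consistent on every $\mathcal P$-instance on which the forecaster is consistent.*
3. *Every class of $\mathcal P$-instances that is learnable with full feedback is learnable with bandit feedback.*
4. *Statement 3 holds for two actions and the contexts $X_t=t$.*

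| Reward family | Regular | Rigid | Bandit feedback always free |
|---|---|---|---|
| Gaussian, known variance $\sigma^2>0$ | yes | yes | yes |
| Poisson | yes | yes | yes |
| Average of $n\ge2$ Bernoulli trials | yes | yes | yes |
| Bernoulli | yes | no | no |
| All distributions on $[0,1]$ | no | n/a | no |

To check regularity, take $R_\theta=P_\theta$ for Gaussian rewards and $R_\theta=\mathrm{Poisson}(\theta+\delta)$ for Poisson rewards. In the next two rows, normalize the pointwise maximum of the mass functions over the window.

In the first three rows, $\theta^2$ has the unbiased estimators $y^2-\sigma^2$, $y(y-1)$ and $y(ny-1)/(n-1)$, which force $\nu$ to have variance zero. A Bernoulli distribution, in contrast, is a mixture of $P_0$ and $P_1$.

**Corollary 2.6 (Function classes).** *Let $\mathcal P$ be regular and rigid, and let $\mathcal F$ be any class of measurable functions $\mathcal X\to[0,1]$ containing the constants. Consider online regression with a mean function in $\mathcal F$, and contextual bandits in which each action has a mean function in $\mathcal F$. The two problems admit universal consistency under the same processes. One has an optimistically universal rule if and only if the other does.*

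For individual classes, the relevant quantities are the *optimal value* and the *energy*:
$$V_T=\frac1T\sum_{t\le T}\max_a\mu_t(a),\qquad E_T=\frac1T\sum_{t\le T}\|\mu_t\|^2 .$$
An observer *estimates* such a quantity if its output after round $T$ differs from it by $o(1)$ almost surely.

We also consider *priced* bandits. Along with $X_t$, the learner sees prices $c_t\in[0,2]^{\mathcal A}$, chosen by an adversary who knows $X_t$ and all past contexts, actions and reward vectors. The learner either abstains, gaining and observing nothing, or buys an action $a$, observes $r_t(a)$ and pays $c_t(a)$. Its mean gain is compared with $\max_a(\mu_t(a)-c_t(a))_+$, and consistency is required against every adversary.

**Theorem 2.7 (Individual classes).** *Let $\mathcal P$ be regular and let $\mathcal E$ be any class of $\mathcal P$-instances.*

*(a) Suppose $\mathcal E$ is learnable with full feedback. Then it is learnable with bandit feedback if and only if some observer, on every instance of $\mathcal E$, estimates $V_T$ while the gaps $\Delta_t$ of its queries sum to $o(T)$ almost surely.*

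*(b) The following are equivalent.*

- *(i) $\mathcal E$ is learnable as a priced bandit problem.*
- *(ii) Some observer is frugally consistent on $\mathcal E$.*
- *(iii) $\mathcal E$ is learnable with full feedback, and some frugal observer estimates $E_T$ on $\mathcal E$.*

Condition (iii) holds for classical nonparametric methods. A *linear smoother* forecasts $\sum_{s<t}W_{ts}r_s(a)$, with weights depending on $X_1,\dots,X_t$. Nearest neighbor, partitioning, local polynomial and kernel ridge estimators have this form. Its squared bias and variance are measured by
$$B_T(W,a)=\frac1T\sum_{t\le T}\Big[\Big(\sum_{s<t}W_{ts}\mu_s(a)-\mu_t(a)\Big)^2+\sum_{s<t}W_{ts}^2\Big].$$

**Theorem 2.8 (Linear smoothers).** *For any linear smoothers $W^1,W^2,\dots$, one bandit rule is consistent on every instance with rewards in $[0,1]$ such that, almost surely, $\inf_j\limsup_TB_T(W^j,a)=0$ for all $a$.*

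No single $W^j$ needs to be consistent, and nothing else is assumed about the process.

Finally, a *reactive mechanism* draws $X_t$ from a distribution that depends on the past contexts, actions and observed rewards.

**Theorem 2.9 (Unrestricted means).**

*(a) Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. One bandit rule is consistent on all instances with rewards in $[0,1]$ in which each coordinate process is in $\mathcal C_2$ and $\mu_t(a)=\frac1d\sum_if_{i,a}(X_t^i)$ for measurable $f_{i,a}:\mathcal X_i\to[0,1]$.*

*(b) If $\mathcal P$ is regular and rigid, one bandit rule is consistent for all measurable mean functions and all reactive mechanisms, provided the resulting context process is in $\mathcal C_2$.*

*(c) Let $\mathcal P$ be regular and not rigid, $\mathcal X=[0,1]$ and $K=2$. Every bandit rule is inconsistent for some measurable mean functions and some reactive mechanism that produces a $\mathcal C_2$ process under every rule.*

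The case $d=1$ of (a) is the positive part of [3, Theorem 4.2]. For $d\ge2$, the joint process need not be in $\mathcal C_2$.

## 3. Base ingredients for the proofs and algorithms

We use without comment that a martingale whose increments have second moments $O(t^{1/4})$ is $o(T)$ almost surely.

### 3.1. Priors and compressible sequences

An *expert* $\omega$ announces $h_t^\omega\in[0,1]^{\mathcal A}$ before the rewards of round $t$ are drawn. For a prior $Q$ on experts, define
$$H_T=-\log\int\exp\Big(-\sum_{t\le T}\|h_t^\omega-\mu_t\|^2\Big)Q(d\omega).$$
We call $Q$ a *context prior* if $h_t^\omega$ is a measurable function of $(\omega,X_1,\dots,X_t)$. A sequence $(X_t,\mu_t)_t$ is *$Q$-compressible* if $H_T=o(T)$.

The first lemma is a standard bound for exponential weights (compare [22]). We give the proof because we need it for adaptively chosen data.

**Lemma 3.1.** *For every prior $Q$ there is an aggregator with the following property. Suppose it is fed $r_t(b_t)$ on a set of rounds $\mathcal T$, where membership in $\mathcal T$ and the action $b_t$ are decided before $r_t$ is seen. Then, almost surely, its forecasts satisfy*
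$$\sum_{t\in\mathcal T,\,t\le T}(\hat\mu_t(b_t)-\mu_t(b_t))^2\le CH_T+O(1),$$
*where $C$ depends only on $\mathcal P$. This remains true if $(X_t,\mu_t)$ is chosen adaptively. In particular, if a uniformly random action is fed with conditional probability $\eta_t$ in round $t$, then almost surely on $\{H_T=o(T)\}$,*
$$\sum_{t\le T}\eta_t\|\hat\mu_t-\mu_t\|^2=o(T).\tag{1}$$

*Proof.* By the tail assumption, there is $\lambda\in(0,1]$ such that every centered reward $\xi$ satisfies $\mathbb Ee^{2\lambda\xi d}\le e^{\lambda d^2/2}$ for $|d|\le1$. Define
$$Q_t(d\omega)\propto\exp\Big(-\lambda\sum_{s\in\mathcal T,\,s<t}(h_s^\omega(b_s)-r_s(b_s))^2\Big)Q(d\omega),\qquad\hat\mu_t=\int h_t^\omega\,Q_t(d\omega).$$
For $t\in\mathcal T$ put $\xi_t=r_t(b_t)-\mu_t(b_t)$ and $d_t^\omega=h_t^\omega(b_t)-\mu_t(b_t)$. Set both to zero for $t\notin\mathcal T$. Let $e_t=(\int d_t^\omega\,dQ_t)^2$ and
$$Z_T^\pm=\int\exp\Big(\lambda\sum_{t\le T}\big(\pm2\xi_td_t^\omega-(d_t^\omega)^2\big)\Big)Q(d\omega).$$
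The density of $Q_t$ is proportional to the integrand of $Z_{t-1}^+$. Conditioning on everything that precedes $r_t$ therefore gives
$$\mathbb E_t[Z_t^+/Z_{t-1}^+]\le\int e^{-\lambda(d_t^\omega)^2/2}\,dQ_t\le1-\frac\lambda4\int(d_t^\omega)^2\,dQ_t\le e^{-\lambda e_t/4}.$$
Thus $Z_T^+\exp(\frac\lambda4\sum_{t\le T}e_t)$ is a nonnegative supermartingale. So is $Z_T^-$, and both are almost surely bounded. Cauchy–Schwarz gives $Z_T^+Z_T^-\ge e^{-2H_T}$. Hence $\frac\lambda4\sum_{t\le T}e_t\le2H_T+O(1)$.

For (1), note that $e_t\le1$ and that its conditional mean is at least $\eta_t\|\hat\mu_t-\mu_t\|^2/K$. ∎

A forecaster may need every past reward in order to run. The next lemma replaces it with experts that need none.

**Lemma 3.2.** *Let $\mathcal P$ be regular. For every forecaster there is a context prior $Q$ with the following property. A deterministic sequence $(x_t,\mu_t)_t$ is $Q$-compressible whenever, under independent rewards $r_t(a)\sim P_{\mu_t(a)}$, the error $L_T=\sum_{t\le T}\|\hat\mu_t-\mu_t\|^2$ satisfies $\mathbb EL_T=o(T)$. In particular, every instance on which the forecaster is consistent is almost surely $Q$-compressible.*

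*Proof.* Fix $m\ge2$, and take $\delta$ and $(R_\theta)$ from Definition 2.3 with $\epsilon=1/m$. Let $G$ be a finite $\delta/2$-net of $[0,1]$, and let $[u]$ be the point of $G$ nearest to $u$. Put
$$\tilde R_u=\Big(1-\frac1m\Big)R_{[u]}+\frac1{m|G|}\sum_{\theta\in G}R_\theta .$$
For all $u,v$ we have $\mathrm{KL}(P_v\|\tilde R_u)\le C_m:=1+\log(m|G|)$. If $|u-v|\le\delta/2$, this divergence is at most $\frac1m+\log\frac m{m-1}\le\frac3m$.

Run the forecaster on the true contexts, but feed it synthetic rewards drawn independently from $\tilde R_{\hat\mu_t(a)}$. The random seed of this run is an expert that uses only contexts. Let $Q_m$ be its law.

Compare the law of the private randomness and the first $T$ reward vectors in the true run with its law in the synthetic run. By the chain rule and Markov's inequality, the divergence between them is
$$D_T\le3KT/m+4C_m\delta^{-2}\,\mathbb EL_T .$$
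The Donsker–Varadhan inequality gives
$$-\log\mathbb E_{\mathrm{synthetic}}\,e^{-L_T}\le\mathbb EL_T+D_T\le3KT/m+o(T).$$
So $Q=\sum_{m\ge2}2^{1-m}Q_m$ has $H_T=o(T)$. For the last claim, condition on $\mathbb X$ and use bounded convergence. ∎

**Lemma 3.3.** *Suppose that for every action $a$ and rational $c\in[0,1]$, some full-feedback procedure guesses whether $\mu_t(a)>c$. Suppose also that, on every instance of a class, the sum of $|\mu_t(a)-c|$ over its wrong guesses is $o(T)$ almost surely. Then the class is learnable with full feedback.*

*Proof.* Let $h_t^m(a)$ be the fraction of the thresholds $1/m,\dots,m/m$ that are guessed to lie below $\mu_t(a)$. Outside $o(T)$ rounds, all thresholds at distance at least $1/m$ from $\mu_t(a)$ are guessed correctly, and then $|h_t^m(a)-\mu_t(a)|\le3/m$. The prior giving mass $2^{-m}$ to $h^m$ therefore has $H_T=o(T)$. Apply (1) with $\eta_t=1$. ∎

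### 3.2. Exploration driven by the estimated error

A *spot check* takes place in round $t$ with probability $t^{-1/4}$ and queries a uniform action $b_t$. Suppose the functions $g_{t,a}$ are fixed before this draw, and that $g_{t,a}(r_t(a))$ has uniformly bounded conditional second moments. Then, almost surely,
$$\sum_{\text{spot checks }t\le T}Kt^{1/4}g_{t,b_t}(r_t(b_t))=\sum_{t\le T}\sum_a\mathbb E_t\,g_{t,a}(r_t(a))+o(T),\tag{2}$$
because the difference of the two sums is a martingale with variances $O(t^{1/4})$. This remains true if spot checks are suspended on a predictable set of rounds of density zero. Spot checks themselves have density zero.

**Algorithm 1.** Fix a context prior $Q$ and an auxiliary observer, the *auditor*. In round $t$:

1. Output the forecast $\hat\mu_t$ of the aggregator of Lemma 3.1.
2. Obtain a rate $\eta_t\in[0,1]$ from the auditor.
3. If the auditor requests a query, make it. The auditor may have it fed to the aggregator.
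4. Otherwise, with probability $\eta_t$, query a uniform action and feed it to the aggregator.

Write $\bar e_t=\frac1t\sum_{s\le t}\|\hat\mu_s-\mu_s\|^2$.

**Lemma 3.4.** *Suppose that, almost surely, the auditor is frugal and:*

- *(M1) for every $\epsilon>0$ there are $c>0$ and $t_0$ such that $t\ge t_0$ and $\bar e_t\ge\epsilon$ imply $\eta_{t+1}\ge c$;*
- *(M2) if $\bar e_t\to0$, then $\eta_t\to0$.*

*Then, almost surely on $\{H_T=o(T)\}$, Algorithm 1 has $\bar e_T\to0$ and makes $o(T)$ queries.*

*Proof.* The auditor's rounds have density zero, so (1) holds. Fix $\epsilon>0$. Let $\tau$ be the last time in $[t_0,T]$ with $\bar e_\tau<\epsilon$, or $t_0$ if there is none. The total error up to time $\tau+1$ is at most $\epsilon T+K(t_0+1)$. For $\tau+1<t\le T$ we have $\eta_t\ge c$, so these rounds contribute $o(T)$ by (1). Hence $\bar e_T\to0$. By (M2), $\eta_t\to0$, and step 4 makes $o(T)$ queries. ∎

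## 4. Rigid reward families

In this section $\mathcal P$ is regular and rigid. We first construct a score whose expectation measures the error of a forecast, with almost no contribution from the noise. The argument is the classical description of extreme points by upper envelopes [17].

**Lemma 4.1.** *For every $m\ge1$ there are a bounded measurable $S_m:[0,1]\times\mathbb R\to\mathbb R$ and a constant $C_m$ such that, for all $u,v\in[0,1]$,*
$$(u-v)^2-\frac1m\le\int S_m(u,y)\,P_v(dy)\le\frac1m+C_m(u-v)^2 .$$

*Proof.* Let $\mathcal W$ be the space of functions $v\mapsto\int g\,dP_v$ with $g$ bounded and measurable. It is a subspace of $C[0,1]$ containing the constants. Fix $\theta$, and define the sublinear functional
$$p(\varphi)=\inf\{w(\theta):w\in\mathcal W,\ w\ge\varphi\},\qquad\varphi\in C[0,1].$$
Let $\varphi_\theta(v)=(v-\theta)^2$. By the Hahn–Banach theorem, there is a linear functional $\nu\le p$ with $\nu(\varphi_\theta)=p(\varphi_\theta)$. It is positive, because $p(\varphi)\le0$ when $\varphi\le0$. Applying $\nu\le p$ to $\pm w$ gives $\nu(w)=w(\theta)$ for $w\in\mathcal W$. Thus $\nu$ is a probability measure with $\int P_v\,\nu(dv)=P_\theta$. By rigidity, $p(\varphi_\theta)=0$.

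So there is a bounded $g_\theta$ such that $w_\theta(v)=\int g_\theta\,dP_v$ satisfies $w_\theta\ge\varphi_\theta$ and $w_\theta(\theta)<1/m$. Choose $0<\rho_\theta\le1/(2m)$ such that $w_\theta<1/m$ within distance $2\rho_\theta$ of $\theta$. Cover $[0,1]$ by finitely many intervals $\{u:|u-\theta|<\rho_\theta\}$. Set $S_m(u,\cdot)=g_\theta$ for the first of them containing $u$.

The lower bound follows from $(v-\theta)^2\ge(v-u)^2-2|u-\theta|$. For the upper bound, either $|v-u|\le\rho_\theta$ and $w_\theta(v)<1/m$, or $w_\theta(v)\le\|g_\theta\|_\infty\rho_\theta^{-2}(u-v)^2$. ∎

**Theorem 4.2.** *For every context prior $Q$, some observer has $\bar e_T\to0$ and makes $o(T)$ queries, almost surely on the event that $(X_t,\mu_t)_t$ is $Q$-compressible. This holds even if $(X_t,\mu_t)$ is chosen adaptively.*

*Proof.* Use Algorithm 1 with an auditor that only makes spot checks. Take $g_{t,a}=S_m(\hat\mu_t(a),\cdot)$, and let $s_T^m$ be the left side of (2) divided by $T$. By Lemma 4.1, almost surely for every $m$,
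$$\bar e_t-K/m-o(1)\le s_t^m\le K/m+C_m\bar e_t+o(1).$$
Set $\eta_1=0$ and
$$\eta_{t+1}=\sum_{m\ge1}2^{-m}\min\{1,(s_t^m-K/m)_+\}.$$
Given $\epsilon\in(0,1)$, fix $m\ge4K/\epsilon$. For large $t$, the inequality $\bar e_t\ge\epsilon$ implies $\eta_{t+1}\ge2^{-m}\epsilon/4$, which is (M1). If $\bar e_t\to0$, every term of the series tends to zero, which gives (M2) by dominated convergence. Apply Lemma 3.4. ∎

Lemma 3.2 and Theorem 4.2 prove $1\Rightarrow2$ in Theorem 2.5. The implication $2\Rightarrow3$ was noted in Section 2.1, and $3\Rightarrow4$ is trivial.

*Proof of Corollary 2.6.* Fix any set of processes. Suppose a regression rule is consistent for $\mathcal F$ under all of them. Run one copy per action and apply Theorem 2.5 to obtain a bandit rule with the same property.

Conversely, given such a bandit rule, use the regression labels as rewards for action 1 and simulate the other actions from $P_c$. Whether the rule plays action 1 is a guess as in Lemma 3.3, which then gives a regression rule.

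Apply this equivalence first to single processes, and then to the set of all learnable processes. ∎

## 5. Non-rigid and irregular reward families

In this section we prove $4\Rightarrow1$ in Theorem 2.5. Throughout, $K=2$ and $X_t=t$. If a rule is consistent on a class and an instance is drawn at random from that class, then $\mathbb ER_T=o(T)$ by bounded convergence. Both constructions contradict this.

### 5.1. Non-rigid families

Let $\mathcal P$ be regular, with $P_\theta=\int P_u\,\nu(du)$ and $\nu\ne\delta_\theta$. Since $\nu$ has mean $\theta$, there is $c\in(\theta,1)$ with
$$\gamma:=\int(u-c)_+\,\nu(du)>0.\tag{3}$$
Action 1 will have mean $c$. Action 2 will appear to have mean $\theta$, while its means actually follow $\nu$. Hiding a good policy behind rewards that resemble a simple instance is also the idea of the lower bound in [16]. We use the small sample spaces of Koller and Megiddo [13] to make the resemblance exact.

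**Lemma 5.1.** *For $n\ge d\ge1$ and $m\ge1$, there are a random vector $V\in[0,1]^n$ and a set $S\subset[0,1]^n$ with $|S|\le(enm/d)^d$ such that any $d$ coordinates of $V$ are i.i.d. with law $\nu$, and $V$ is always within $1/m$ of $S$ in supremum norm.*

*Proof.* Split $[0,1]$ into $m$ equal intervals, and let $p$ be the vector of their $\nu$-masses. Requiring a distribution on $[m]^n$ to have all $d$-dimensional marginals equal to $p^{\otimes d}$ imposes $\binom ndm^d$ linear equations. They have the nonnegative solution $p^{\otimes n}$. Hence they have a basic nonnegative solution, supported on at most $\binom ndm^d\le(enm/d)^d$ points.

Draw the intervals from this solution, and then draw each $V_t$ independently from $\nu$ conditioned on its interval. Let $S$ consist of the corresponding vectors of midpoints. ∎

**Theorem 5.2.** *If $\mathcal P$ is regular and not rigid, there is a class $\mathcal F$ of functions $\mathbb N\to[0,1]$, containing the constants, such that the instances with both mean functions in $\mathcal F$ are learnable with full feedback but not with bandit feedback.*

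*Proof.* Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$. For $1\le m\le k+1$, apply Lemma 5.1 with $n=2^k$ and $d=\lceil n/m^2\rceil$. This gives $V_{k,m}$ and $S_{k,m}$, indexed by $I_k$. Add the constant vector $\theta$ to $S_{k,m}$. Then
$$\log|S_{k,m}|\le1+(2^k/m^2+1)\log(em^3).$$
Let $\mathcal F$ consist of the constants and of all $f$ such that $f|_{I_k}$ is within $1/m_k$ of $S_{k,m_k}$ for every $k$, for some sequence $m_k\to\infty$ with $m_k\le k+1$.

*Full feedback.* Independently in each block, let an expert draw $m$ uniformly from $\{1,\dots,k+1\}$ and then a uniform element of $S_{k,m}$. For $f$ of the second kind,
$$H_T\le\sum_{k\le\log_2T}\big(\log(k+1)+\log|S_{k,m_k}|+2^k/m_k^2\big)=o(T),$$
since the $k$th term is $o(2^k)$. Mix this prior with one charging all rational constants, and use independent copies for the two actions. Then (1) with $\eta_t=1$ gives a consistent forecaster.

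*Bandit feedback.* Suppose a rule is consistent for the means $(c,f)$ for all $f\in\mathcal F$. Start from $f_0\equiv\theta$. We choose $k_1<k_2<\cdots$ inductively, and obtain $f_j$ from $f_{j-1}$ by placing an independent copy of $V_{k_j,j}$ on $I_{k_j}$. Every $f_j$, and also the limit $f_\infty$, always belongs to $\mathcal F$.

Under $f_{j-1}$, action 2 eventually has gap $c-\theta$. Its expected number of plays in $I_k$ is therefore $o(2^k)$. Choose $k_j\ge j$ so large that, with $n=2^{k_j}$ and $d=\lceil n/j^2\rceil$, we have $d\ge2$ and the event
$$A=\{\text{action 2 is played fewer than }d\text{ times in }I_{k_j}\}$$
has probability at least $1/2$ under $f_{j-1}$.

Under $f_\infty$, any $d$ rewards of action 2 in this block are i.i.d. with law $P_\theta$. They are also independent of the earlier blocks, the rewards of action 1 and the rule's randomness. For a set $J$ with $|J|<d$, the event that action 2 is played exactly on $J$ within the block is determined by these other variables and the rewards of action 2 on $J$. Summing over $J$ shows that $\mathbb P(A)\ge1/2$ under $f_\infty$ too.

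On $A$, the regret in the block is at least $\sum_{t\in I_{k_j}}(f_\infty(t)-c)_+-d$. This sum has mean $\gamma n$, and variance at most $n$ by pairwise independence. Therefore
$$\mathbb ER_{2n}\ge\gamma n/2-\sqrt n-d=(\gamma/2-o(1))\,n$$
as $j\to\infty$, a contradiction. ∎

### 5.2. Irregular families

We view a finite set of distributions as a memoryless channel, and use two classical facts.

- For any set $\mathcal W$ of distributions, $\inf_R\sup_{P\in\mathcal W}\mathrm{KL}(P\|R)$ equals the supremum of the capacities of the finite subsets of $\mathcal W$ [12].
- Every rate below capacity is achievable with maximal error probability tending to zero [7]. Real outputs reduce to finite ones by quantization.

**Theorem 5.3.** *If $\mathcal P$ is not regular, some class of $\mathcal P$-instances with $K=2$ and $X_t=t$ is learnable with full feedback but not with bandit feedback.*

*Proof.* By the first fact, there is $\kappa>0$ such that, for every $k$, some finite $\mathcal W_k\subset\mathcal P$ has capacity $C_k\ge\kappa$ bits and all its means within $1/k$ of a number $\theta_k$. By the second, for large $n_k$ there is a code for $\mathcal W_k$ of length $n_k$ that carries $\ell_k=\lceil3C_kn_k/4\rceil$ bits with error probability at most $2^{-k}$.

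Time is divided into stages, with $n_k$ at least the total length of the earlier ones. In the first $n_k$ rounds of stage $k$, the reward distributions of each action spell the codeword of its own message. In each of the next $2\ell_k$ rounds, one bit of the two messages decides which action has mean 1 and which has mean 0. The class consists of all choices of messages.

A forecaster can predict $\theta_k$ in the first part and decode the messages for the second. It is consistent by the Borel–Cantelli lemma.

Now draw the messages uniformly. A bandit rule sees one channel output per round. The first part thus gives it at most $C_kn_k\le4\ell_k/3$ bits of information about the $2\ell_k$ message bits. By the chain rule, the conditional entropy of a message bit, given this information and the preceding bits, is at least $1/3$ on average. Rewards from the preceding rounds of the second part add nothing to this conditioning.

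By Fano's inequality and concavity of the binary entropy, the rule plays the wrong action with average probability at least $1/20$. Its expected regret is then at least $\ell_k/10$ by time $2n_k+2\ell_k$. Since $\ell_k\ge3\kappa n_k/4$, this is not sublinear. ∎

This completes the proof of Theorem 2.5.

## 6. Individual classes

In this section rigidity is not assumed, so the auditor must rely on the structure of the class.

### 6.1. Estimating the value or the energy

*Proof of Theorem 2.7(a).* A consistent bandit rule is itself a suitable observer, since its average reward estimates $V_T$.

Conversely, take $Q$ from Lemma 3.2. Play the observer's query whenever it makes one. In other rounds, with probability $\eta_t$, play a uniform action and feed it to the aggregator. Otherwise play greedily. To define $\eta_{t+1}$, subtract the average reward received so far from the estimate of $V_t$, clip to $[0,1]$, and divide by two. Then
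$$\eta_{t+1}=R_t/(2t)+o(1).\tag{4}$$

Let $g_t=\Delta_t(\hat a_t)$ in greedy rounds and $g_t=0$ otherwise, and put $G_t=\sum_{s\le t}g_s\le R_t$. Apply (1) to the rounds where the observer passes. By Cauchy–Schwarz, $\sum_{t\le T}\eta_tg_t=o(T)$. On the other hand, (4) gives
$$\sum_{t\le T}\eta_tg_t\ge\frac1{2T}\sum_{t\le T}G_{t-1}g_t-o(T)\ge\frac{G_T^2-T}{4T}-o(T).$$
So $G_T=o(T)$. The observer's rounds also cost $o(T)$, whence $R_T\le\sum_{t\le T}\eta_t+o(T)$. By (4), $\limsup_TR_T/T$ is at most half of itself, so it is zero. ∎

**Proposition 6.1.** *Given a context prior $Q$ and an observer $O$, some observer is frugally consistent on every almost surely $Q$-compressible instance on which $O$ is frugal and estimates $E_T$.*

*Proof.* Let the auditor run $O$ and make spot checks in the remaining rounds. We have
$$\bar e_t=E_t-\frac2t\sum_{s\le t}\langle\hat\mu_s,\mu_s\rangle+\frac1t\sum_{s\le t}\|\hat\mu_s\|^2 .$$
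The first term is estimated by $O$, the second by (2), and the third is known. Let $\eta_{t+1}$ be the resulting estimate of $\bar e_t$, clipped to $[0,1]$. Then (M1) and (M2) hold, and Lemma 3.4 applies. ∎

*Proof of Theorem 2.7(b).* Lemma 3.2 and Proposition 6.1 give (iii)⇒(ii). For (ii)⇒(iii), estimate $E_T$ by $\frac1T\sum_{t\le T}\|\hat\mu_t\|^2$. For (ii)⇒(i), buy the observer's queries, at a regret of at most 3 each. In other rounds, buy or abstain greedily according to $\hat\mu_t-c_t$.

It remains to prove (i)⇒(ii). Offer the priced rule action $a$ at a constant price $c$, and all other actions at price 2. Its purchases of $a$ are guesses as in Lemma 3.3. So $\mathcal E$ is learnable with full feedback, and Lemma 3.2 supplies a prior $Q$.

Run Algorithm 1 with an auditor that simulates the priced rule at the prices
$$c_t(a)=\hat\mu_t(a)+U_t,$$
where the $U_t$ are independent and uniform on $[0,1]$. When the rule buys an action $b_t$, the auditor queries it and feeds it to the aggregator. In other rounds it makes spot checks.

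Let $z_t=\mu_t-\hat\mu_t$, and let $\mathcal B_T$ be the set of purchase rounds up to $T$. Consistency of the priced rule gives
$$\sum_{t\le T}\big(\max_az_t(a)-U_t\big)_++\sum_{t\in\mathcal B_T}U_t\le\sum_{t\in\mathcal B_T}z_t(b_t)+o(T).$$
The right side is $o(T)$ by Lemma 3.1 and Cauchy–Schwarz. Both sums on the left are nonnegative, so both are $o(T)$.

From the second sum, for every $u>0$,
$$|\mathcal B_T|\le|\{t\le T:U_t\le u\}|+o(T)\le uT+o(T).$$
So the auditor is frugal.

In the first sum, the $t$th term has conditional mean $\frac12(\max_az_t(a))_+^2$. Hence $\sum_{t\le T}\sum_az_t(a)_+=o(T)$, and
$$l_T:=\frac1T\sum_{t\le T}\sum_a|z_t(a)|=-\frac1T\sum_{t\le T}\sum_az_t(a)+o(1).$$
The spot checks estimate the right side by (2). Let $\eta_{T+1}$ be that estimate, clipped to $[0,1]$. Since $\bar e_T\le l_T\le\sqrt{K\bar e_T}$, conditions (M1) and (M2) hold. Apply Lemma 3.4. ∎

### 6.2. Linear structure

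That knowledge of the optimal value helps adaptation was observed in [15]. That the energy of a linear model is cheaper to estimate than the model was shown in [14], and used for bandits with i.i.d. contexts in [8]. The next proposition uses a quadratic statistic of the same kind, for arbitrary processes.

**Proposition 6.2.** *Let rewards lie in $[0,1]$ and fix a nonnegative $\rho(T)=o(T)$. For each $T$, let $\mathcal V_T$ be a list of at most $e^{\rho(T)}$ subspaces of $\mathbb R^T$, depending measurably on $X_1,\dots,X_T$. Some frugal observer estimates $E_T$ on every instance such that, almost surely for each $a$,*
$$\min_{V\in\mathcal V_T}\Big[\dim V+\operatorname{dist}^2\big((\mu_t(a))_{t\le T},V\big)\Big]=o(T).\tag{5}$$

*Proof.* Choose $\delta_t\in(0,1]$ decreasing to zero so slowly that $\delta_T^4T/(\rho(T)+\log T)\to\infty$. In round $t$, query a uniform action with probability $\delta_t$.

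Fix $a$, condition on $\mathbb X$, and write $\mu=(\mu_t(a))_{t\le T}$. Let $Z_t=Kr_t(a)/\delta_t$ if $a$ is queried, and $Z_t=0$ otherwise. The coordinates of $\zeta=Z-\mu$ are independent, centered and bounded by $b=K/\delta_T$.

Let $\Pi$ be the orthogonal projection onto $V$, and let $M_V=\Pi-\operatorname{diag}\Pi$. Then $\|M_V\|_{\mathrm{op}}\le1$ and $\|M_V\|_F^2\le T$. Since $M_V$ has zero diagonal, the Hanson–Wright inequality [18] reads
$$\mathbb P(|\zeta^\top M_V\zeta|>u)\le2\exp\Big(-c\min\Big\{\frac{u^2}{b^4\|M_V\|_F^2},\frac u{b^2\|M_V\|_{\mathrm{op}}}\Big\}\Big)$$
for an absolute constant $c>0$. Combine this with Hoeffding's inequality for $2\mu^\top M_V\zeta$. For $\epsilon\le1$ and some $c_K>0$, we get
$$\mathbb P\big(|Z^\top M_VZ-\mu^\top M_V\mu|>\epsilon T\big)\le4\exp(-c_K\epsilon^2\delta_T^4T).$$
By a union bound and the Borel–Cantelli lemma, these deviations are $o(T)$ uniformly over $\mathcal V_T$. Finally,
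$$\|\mu\|^2-\operatorname{dist}^2(\mu,V)-\dim V\le\mu^\top M_V\mu\le\|\mu\|^2 .$$
By (5), $\max_VZ^\top M_VZ=\|\mu\|^2+o(T)$. Sum over $a$ and divide by $T$. ∎

*Proof of Theorem 2.8.* Round the rewards to Bernoulli variables. For each action, clip the smoothers to $[0,1]$ and combine them by exponential weights with prior $2^{-j}$. The cumulative square loss exceeds that of the $j$th clipped smoother by at most $2j\log2$ [6, Chapter 3]. Given $\mathbb X$, the expected squared error for action $a$ is therefore at most $TB_T(W^j,a)+2j\log2$ for every $j$. This is $o(T)$ by assumption, so Lemma 3.2 gives one prior compressing all the instances considered.

For $j,k\le T$, view $W^j$ as a $T\times T$ matrix. Let $V_{j,k}$ be spanned by its left singular vectors with singular value above $1/k$. If $B_T(W^j,a)\le k^{-4}$, then $\|W^j\|_F^2\le Tk^{-4}$, so $\dim V_{j,k}\le Tk^{-2}$. Moreover,
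$$\operatorname{dist}(\mu,V_{j,k})\le\|\mu-W^j\mu\|+\|\mu\|/k\le2\sqrt T/k .$$
For each $k$, some $j$ satisfies this for all large $T$. Thus (5) holds, and Propositions 6.2 and 6.1 complete the proof. ∎

## 7. Unrestricted mean functions

In this section we return to all measurable mean functions. Let $\mathcal T_1$ be the set of rounds in which a context appears for the first time. We use [3, Proposition 3.2]: if $\mathbb X\in\mathcal C_2$, then the monotone subadditive set function
$$\psi(B)=\mathbb E\limsup_T\frac1T\sum_{t\in\mathcal T_1,\,t\le T}\mathbf 1_B(X_t)$$
satisfies $\psi(B_k)\to0$ whenever $B_k\downarrow\emptyset$.

**Lemma 7.1.** *There are a context prior $Q$ on scalar experts and lists $\mathcal V_T$ of size at most $T^2$ with the following property. For every $\mathbb X\in\mathcal C_2$ and measurable $f:\mathcal X\to[0,1]$, almost surely the sequence $(f(X_t))_t$ is $Q$-compressible and satisfies (5).*

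*Proof.* As in [10], fix a countable algebra generating the Borel sets. The sets that it approximates arbitrarily well in $\psi(\cdot\,\triangle\,\cdot)$ form an algebra. By continuity of $\psi$ they form a $\sigma$-algebra, so they include all Borel sets.

Let $\mathcal G$ be the countable set of simple functions on the algebra with rational values in $[0,1]$. Put $D_T(g)=\sum_{t\in\mathcal T_1,t\le T}(g-f)^2(X_t)$. Approximating level sets of $f$ gives $\inf_g\mathbb E\limsup_TD_T(g)/T=0$, and hence
$$\inf_{g\in\mathcal G}\limsup_TD_T(g)/T=0\quad\text{almost surely}.\tag{6}$$

An expert draws $g\in\mathcal G$ and $m\ge2$ from a distribution of full support. It gives each new context $x$ the value $g(x)$ with probability $1-1/m$, and otherwise a uniform value in $\{1/m,\dots,1\}$. It keeps this value on later visits.

Fix $m$. By (6), for some $g$ and all large $T$, at most $T/m$ distinct contexts have $|g-f|>1/m$. Given $(g,m)$, the expert is then within $1/m$ of $f$ in all $T$ rounds with probability at least $(1-1/m)^Tm^{-2T/m}$. So $\limsup_TH_T/T\le(3+2\log m)/m$ for every $m$.

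For the lists, take $L\le T$ and $g$ among the first $T$ elements of $\mathcal G$. Let $V$ be spanned by $(g(X_t))_{t\le T}$ and the indicator vectors of the contexts that occur at least $L$ times by time $T$. Its dimension is at most $1+T/L$. It contains the vector equal to $f$ on these contexts and to $g$ elsewhere, so the squared distance in (5) is at most $LD_T(g)$. Choose $L$ large and then use (6). ∎

*Proof of Theorem 2.9.* (a) For each action, average independent experts from Lemma 7.1, one per coordinate. By convexity, $H_T$ is at most the sum of the $Kd$ individual quantities, so it is $o(T)$. Sums of $d$ subspaces, one from each list, form a list of size at most $T^{2d}$ satisfying (5). Apply Propositions 6.2 and 6.1.

(b) Compressibility is a property of the realized sequence, so Lemma 7.1 applies to the context process however it was generated. Use one independent expert per action and apply Theorem 4.2.

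(c) Take $\theta,\nu,c,\gamma$ from (3), and give action 1 the constant mean $c$. Let $B_1,B_2,\dots$ be disjoint intervals of lengths $2^{-j}$.

Customers $U_1,U_2,\dots$ are i.i.d. uniform on $[0,1]$ and are served in order, the context being the current customer. Stage $j$ consists of the rounds in $(T_{j-1},T_j]$, with $T_0=0$. During stage $j$, a customer in $B_j$ stays for $2^j$ rounds, but leaves as soon as action 2 is played or the stage ends. Other customers stay for one round.

Since $\{X_1,\dots,X_T\}\subset\{U_1,\dots,U_T\}$, the process is in $\mathcal C_2$ under every rule. This includes the case in which some stage never ends.

Suppose a rule is consistent for all these mechanisms and all measurable means. We construct the times $T_j$ and random mean functions $f_j$ for action 2, starting from $f_0\equiv\theta$.

Given $f_{j-1}$, which equals $\theta$ on $B_j$, let stage $j$ last forever. By consistency, action 2 is played $o(T)$ times on $B_j$, so only $o(T)$ customers leave early. If $N$ customers have arrived by time $T$, then $2^{-j}N+o(T)$ of them lie in $B_j$. They occupy $N+o(T)$ rounds, while the others occupy at most $N+O(1)$. We may therefore choose $T_j$ so that the expected number of rounds in stage $j$ with context in $B_j$ and action 1 is at least $T_j/3$.

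Split $B_j$ into finitely many cells so small that two of $U_1,\dots,U_{T_j}$ share one with probability at most $2^{-j}$. Obtain $f_j$ from $f_{j-1}$ by giving these cells independent values with law $\nu$. Let $f_\infty$ be the limit.

Fix $j$, and consider an auxiliary model that agrees with $f_{j-1}$, except that each customer in $\bigcup_{i\ge j}B_i$ has its own independent mean with law $\nu$. Up to time $T_j$, this model can be coupled with $f_\infty$ outside an event of probability at most $2^{1-j}$.

In the auxiliary model, each such customer receives action 2 at most once, and that reward has law $\int P_u\,\nu(du)=P_\theta$. The transcript thus has the same law as under $f_{j-1}$. Also, the number of times a customer receives action 1 is independent of that customer's mean, because it is settled before any reward of action 2 is seen from that customer. The expected regret in the auxiliary model is therefore at least $\gamma T_j/3$.

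It follows that under $f_\infty$,
$$\mathbb ER_{T_j}\ge(\gamma/3-2^{1-j})\,T_j\qquad\text{for every }j.$$
By bounded convergence, the rule cannot be consistent for all realizations of $f_\infty$. ∎
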